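# A Polynomial Cost Scaling Algorithm for the Traffic Assignment Problem with Link-Based Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Link-based algorithms for the user equilibrium traffic assignment problem store a few vectors indexed by links, but their known bounds are polynomial in $1/\varepsilon$. Algorithms designed for high precision store bushes, routes or a matrix. This paper shows that such storage is not needed to obtain a bound polynomial in $\log(1/\varepsilon)$. We consider fixed integer demands, bounded separable nondecreasing link costs, and $K$ classes of trips, each with its own origin, destination and nonnegative integer link charges. Let $m$ be the number of links, and let $L$ be logarithmic in $m$, the total demand, the cost bound and $1/\varepsilon$. We give a randomized cost scaling algorithm that sees the network and the trips only through all-or-nothing loadings and uses $O(mL)$ bits of memory. In time polynomial in $m$, $K$ and $L$, it returns with high probability the link flows of an assignment whose objective value is within $\varepsilon$ of the optimum. The matrix that rescales the problem is never stored. It is regenerated from the paired alternative segments revealed by composite costs. The polynomial has a high degree, so the result concerns complexity rather than practical speed.

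**Key words:** traffic assignment, cost scaling, link-based algorithm, paired alternative segments, space complexity

## 1. Introduction

Algorithms for the traffic assignment problem (TAP) of Beckmann et al. (1956) are usually classified by what they store. The Frank–Wolfe method (Frank and Wolfe, 1956; LeBlanc et al., 1975) and its conjugate variants (Mitradjieva and Lindberg, 2013) keep $O(m)$ numbers on a network with $m$ links. They need only one network operation, the all-or-nothing loading. Their weakness is slow convergence near the solution (Canon and Cullum, 1968).

Route-based and bush-based algorithms (Jayakrishnan et al., 1994; Bar-Gera, 2002; Dial, 2006) reach much higher precision, at the price of a separate flow for every origin and user class. Ignashin et al. (2025) report the same exchange of memory for convergence within the Frank–Wolfe family.

Methods with proven fast convergence also pay in memory. Restricted simplicial decomposition (Hearn et al., 1987) and away-step methods (Lacoste-Julien and Jaggi, 2015) may have to retain about $m$ loadings. Cutting plane methods (Jiang et al., 2020) keep an $m\times m$ matrix. The decomposition-invariant method of Garber and Meshi (2016), applied to the TAP, works with disaggregated flows. So do interior point methods for multicommodity flow (van den Brand and Zhang, 2023).

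For general convex problems, some such exchange is unavoidable. Following a question of Woodworth and Srebro (2019), Marsden et al. (2022) proved that optimal oracle complexity requires superlinear memory. Blanchard (2024) proved that, for convex feasibility with a separation oracle, nearly linear memory forces a number of queries polynomial in $1/\varepsilon$ over a wide range of accuracies. It is natural to suspect that link-based assignment meets the same obstacle.

This paper shows that it does not. Our starting point is the cost scaling algorithm of Zheng and Peeta (2014). They use shortest paths under composite costs $c+\lambda$ to select the paired alternative segments (PAS; Bar-Gera, 2010) that matter at scale $\lambda$, and they argue that the choice of cycles governs efficiency. We prove that the PAS revealed by composite costs, taken over all scales, describe the local shape of the dual problem up to a polynomial factor. That shape can therefore be recomputed whenever it is needed. The resulting algorithm has the following properties:

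1. It uses the same network operation, and the same order of memory, as the Frank–Wolfe method.
2. Its running time is polynomial in the number of digits required, with no assumption on the slopes of the nondecreasing cost functions (Theorem 1).
3. If the input is readable and the costs are Lipschitz, it can write out $\varepsilon$-optimal origin-based flows while holding only one of them at a time (Corollary 1).

To our knowledge, no earlier algorithm has both of the first two properties.

Several ingredients are borrowed. The alternation of averaging steps with steps that increase a volume comes from rescaling algorithms for linear programming (Dunagan and Vempala, 2008; Chubanov, 2015; Dadush et al., 2020), which store their rescaling. The phases resemble the $\varepsilon$-descent method of Bertsekas and Mitter (1973). The volume we measure is that of a region introduced by Macbeath (1952), and ties are broken as in Mulmuley et al. (1987).

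The closest work on memory treats explicitly given problems: linear programs (Liu et al., 2020), single-commodity flows (van den Brand et al., 2026) and linear algebra (Liu et al., 2025). Barrier decomposition (Zhao, 2001) also recomputes blocks from the linking variables, but it needs the data of each block and a nonlinear subproblem for each.

Section 2 sets out the model and the main theorem, and Section 3 describes the algorithm. Section 4 constructs the rescaling matrix, and Section 5 analyzes the scaling phases. Section 6 treats the implementation in small memory, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Notation

Let $G=(N,A)$ be a directed network with $m=|A|\ge2$ links and no isolated nodes. Paths and sets of links are identified with their incidence vectors. The unit vector of link $a$ is $e_a$.

There are $K$ classes of trips. Class $j$ has an origin, a different destination, a positive integer demand $b_j$, and a vector $\kappa_j$ of nonnegative integer link charges. Its routes are the simple directed paths from its origin to its destination, and at least one exists. The ordinary TAP has one class per O-D pair and no charges, so that $K\le4m^2$.

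Let $B=\sum_jb_j$. Each link has a nondecreasing cost function $c_a:[0,B]\to[0,C]$, where $C\ge1$ is a power of two. For a feasible route flow $x$, let $v(x)$ be its link flows and $\kappa(x)$ the total charge paid. The TAP is to minimize

$$Z(x)=\sum_{a\in A}\int_0^{v_a(x)}c_a(s)\,ds+\kappa(x).$$

Denote the minimum by $Z^*$. For an accuracy $0<\varepsilon\le1/2$, put $L=\lceil\log_2(mBC/\varepsilon)\rceil$. A *word* is a number of $O(L)$ bits. A *cost evaluation* returns $c_a$ at a given word, rounded down to a requested $O(L)$ binary places.

**Definition 1.** (loading). Given a vector $t\ge0$ of link costs, a loading returns $\sum_jb_jP_j$, where $P_j$ is a shortest route of class $j$ under $t+\kappa_j$. Ties may be broken arbitrarily.

**Definition 2.** (link-based algorithm). An algorithm is link-based if it is given only $m,K,B,C,\varepsilon$, obtains all other information from loadings and cost evaluations, and stores $O(m)$ words.

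**Theorem 1.** *There is a randomized link-based algorithm that, with probability at least $1-2^{-L}$, returns $v(x)$ for a feasible $x$ with $Z(x)\le Z^*+\varepsilon$. Its numbers of loadings, cost evaluations and bit operations are polynomial in $m$, $K$ and $L$.*

The memory is of the same order as that of one link flow vector written to $L$ bits.

We normalize the problem as follows. Divide flows by $B$, costs and charges by $C$, and $\varepsilon$ by $BC$. Then $\sum_jb_j=1$ and $c_a:[0,1]\to[0,1]$.

Let $\delta_0$ be the largest power of two not exceeding $\varepsilon/(4m)$. Round both the argument and the value of each $c_a$ down to multiples of $\delta_0$. By monotonicity, this lowers $Z$ by at most $2m\delta_0\le\varepsilon/2$. It therefore suffices to solve the rounded problem to accuracy $\varepsilon/2$. Until Section 6.2, $c_a$, $Z$ and $Z^*$ refer to the rounded problem.

### 2.2 Dual traffic assignment

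Extend $c_a$ by $0$ on $[-1,0)$ and by $1$ on $[1,2]$. The function $Z_a(w)=\int_0^wc_a$ is convex, nondecreasing and 1-Lipschitz on $[-1,2]$. Define

$$\psi_a(s)=\max_{-1\le w\le2}\{sw-Z_a(w)\}.$$

Let $w_a(s)$ be the smallest maximizer. It is a multiple of $\delta_0$ and can be found by bisection. It is nondecreasing in $s$, equals $-1$ for $s\le0$, and is nonnegative for $s>0$.

We extend the usual dual function to cost vectors of arbitrary sign. For $t\in\mathbb R^A$, put

$$d_j(t)=\min\{t\cdot U+\kappa_j\cdot P:\ P\text{ a route of class }j,\ P\subseteq U\subseteq A\},$$

$$F(t)=\sum_a\psi_a(t_a)-\sum_jb_jd_j(t).$$

Let $A^-=\{a:t_a<0\}$ and $t^+=\max(t,0)$. The minimum defining $d_j(t)$ is attained by a shortest route $P$ under $t^++\kappa_j$, together with $U=P\cup A^-$.

Let $x$ be the route flow of a loading at $t^+$. Let $\hat v$ be its link flow vector with the entries in $A^-$ replaced by $1$. Put $w=(w_a(t_a))_{a\in A}$ and $g(t)=w-\hat v$. Then $\hat v\ge v(x)$, and

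$$F(t)=t\cdot g(t)-\sum_aZ_a(w_a)-\kappa(x).\tag{1}$$

One loading suffices to compute $g(t)$. The algorithm never evaluates $F$.

**Lemma 1.** *$F$ is convex, $g(t)$ is a subgradient, and $\|g(t)\|_\infty\le2$. Moreover,*

$$F(0)+Z^*\le m,\qquad F(t)+Z^*\ge\max\{0,\ \|t\|_1-2m\}.$$

**Proof.** $F$ is a maximum of affine functions, and (1) displays one that is active at $t$. Its slope has entries in $[-2,2]$.

Let $x$ be optimal. Take $w=v(x)$ in the functions $\psi_a$, and take $U=P$ for the routes used by $x$. This gives $F(t)\ge-Z^*$.

Let $\kappa^*=\sum_jb_jd_j(0)$ be the least total charge. Then $F(0)=-\kappa^*$ and $\kappa^*\le Z^*\le\kappa^*+m$. Taking $U=A$ gives $F(t)\ge\sum_a(\psi_a(t_a)-t_a)-\kappa^*$. Finally, the choices $w=2$ and $w=-1$ give $\psi_a(s)-s\ge|s|-2$. □

**Definition 3.** (tolerance region). For $\mu>0$,

$$M(t,\mu)=\{h:\ F(t+h)\le F(t)+\mu\ \text{ and }\ F(t-h)\le F(t)+\mu\}.$$

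This set is convex and symmetric about zero. By Lemma 1,

$$\{\|h\|_1\le\mu/2\}\subseteq M(t,\mu)\subseteq\{\|h\|_1\le F(t)+Z^*+\mu+2m\}.\tag{2}$$

## 3. Cost scaling link-based algorithm

### 3.1 Parameters and the PAS matrix

Let $\Lambda=c_0L$, where $c_0$ is a sufficiently large absolute integer constant. Put

$$\eta=\frac1{256m^3K},\qquad\Gamma=\frac{24m^2K\Lambda}{\eta},\qquad H=100m\Gamma.$$

Let $\sigma$, $\mu_{\min}$ and $\delta$ be the largest powers of two satisfying

$$\sigma\le\frac1{4m},\qquad\mu_{\min}\le\frac{\varepsilon}{18H^2},\qquad\delta\le\frac{\mu_{\min}}{64m^2\Gamma H}.$$

Since $\delta\le1/C$, all charges are multiples of $\delta$. Each of $m$, $K$ and $1/\varepsilon$ is at most $2^L$. Hence any fixed polynomial in $m,K,1/\varepsilon,\Lambda$ is at most $2^\Lambda$ once $c_0$ is large enough. We use this for finitely many polynomials.

**Definition 4.** (state). A state is a pair $(t,\mu)$ in which $\mu\in[\mu_{\min},1]$ is a power of two, $t\in\delta\mathbb Z^A$, and $\|t\|_\infty\le2^\Lambda\mu$.

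**Proposition 1.** *For every state, a random choice of $O(m)$ words determines, with probability at least $1-2^{-2\Lambda}$, a positive definite matrix $Q$ such that*

$$\{h:h^{\mathsf T}Qh\le1\}\subseteq M(t,\mu)\subseteq\{h:h^{\mathsf T}Qh\le\Gamma^2\}.\tag{3}$$

*The entries of $Q$ are ratios of words with a common denominator. Any entry can be recomputed from loadings and cost evaluations in polynomial time, using $O(m)$ words.*

We call $Q$ the PAS matrix and construct it in Section 4. Write $\|h\|=(h^{\mathsf T}Qh)^{1/2}$ and $\|y\|_*=(y^{\mathsf T}Q^{-1}y)^{1/2}$.

### 3.2 Steps of the algorithm

Like the Frank–Wolfe method, the algorithm forms a weighted average of loadings. It stores only their weighted sum and their total weight. The loadings are requested at probe costs chosen with the PAS matrix.

**Step 0:** Set $t=0$ and $\mu=1$.

**Step 1:** Compute $g(t)$ and draw the random words that determine $Q$. Set $y=g(t)/\mu$. Start a new average, containing the loading used for $g(t)$ with weight $1/\mu$.

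**Step 2 (probe):** If $(1+\|t\|_\infty)\|y\|_1\le1$, go to Step 5. Otherwise let $h_0=-HQ^{-1}y/\|y\|_*$. Find $h\in(\delta/\sigma)\mathbb Z^A$ with $\|h-h_0\|_\infty\le\delta/\sigma$, and compute $g=g(t+h)$.

**Step 3 (move):** If $g\cdot h\le\mu$, replace $t$ by $t+\sigma h$ and go to Step 1.

**Step 4 (average):** Choose a power of two $\alpha$ with

$$\frac{\|y\|_*}{32H^3}\le\alpha\,(g\cdot h)\le\frac{\|y\|_*}{8H^3}.$$

Add the loading used for $g$ to the average with weight $\alpha$. Replace $y$ by $y+\alpha g$ and go to Step 2.

**Step 5 (scale):** If $\mu=\mu_{\min}$, return the average. Otherwise halve $\mu$ and go to Step 1.

The steps executed with one value of $\mu$ form a *phase*.

## 4. Composite costs and the PAS matrix

Fix a state $(t,\mu)$, and write $M=M(t,\mu)$. For a vector $z$, let $z^\circ$ be $z$ with its entries in $A^-$ set to zero.

### 4.1 Sweeps

Put $u=2^{-3\Lambda}\delta$. Draw the entries of $\xi\in\mathbb R^A$ independently and uniformly from $\{u,2u,\dots,\delta\}$. Set $\tau=t^++\xi$, and note that $\|\xi\|_1\le\mu/16$.

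For each *scale* $\lambda=\mu,2\mu,4\mu,\dots$, define the set of long links and the composite cost by

$$X_\lambda=\{a:t_a\ge4m\lambda\},\qquad\tau^\lambda=\tau+\lambda X_\lambda.$$

A *sweep* changes the cost of one link while all others stay fixed. The sweeps of scale $\lambda$ are:

- (S1) the sweeps that lead from $\tau$ to $\tau^\lambda$ by raising the long links one at a time, in a fixed order;
- (S2) for each long link $a$, the sweep from $\tau^\lambda$ to $\tau^\lambda-2m\lambda e_a$;
- (S3) for each ordered pair of distinct long links $a,a'$, the sweep from $\tau^\lambda-2m\lambda e_a$ to $\tau^\lambda-2m\lambda(e_a+e_{a'})$.

A scale has at most $2m^2$ sweeps, and only the first $\Lambda+1$ scales can have any. Every cost vector on a sweep of scale $\lambda$ is positive and lies within $\ell_1$-distance $6m\lambda$ of $t^+$.

Consider a sweep of link $a$. Let $P_j^{\rm in}$ be a cheapest route of class $j$ through $a$, and let $P_j^{\rm out}$ be a cheapest route avoiding $a$, charges included. If both exist, put $\chi_j=P_j^{\rm in}-P_j^{\rm out}$. Let $\theta_j\in u\mathbb Z$ be the cost of $a$ at which these two routes tie.

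Call $\xi$ *generic* if the following conditions hold.

- (G1) At $\tau$ and at each endpoint of a sweep, with the charges of any class added, there is at most one shortest path between any two nodes.
- (G2) On each sweep, $P_j^{\rm in}$ and $P_j^{\rm out}$ are unique whenever they exist.
- (G3) On each sweep, $\theta_j=\theta_{j'}$ implies $\chi_j=\chi_{j'}$.

**Lemma 2.** *$\xi$ is generic with probability at least $1-2^{-2\Lambda}$.*

**Proof.** Each endpoint is $\xi$ plus a vector that does not depend on $\xi$. Fix all entries of $\xi$ except one, say $\xi_e$. The least cost in a fixed family of simple paths is then a piecewise linear function of $\xi_e$ with at most one breakpoint. Two minimizers that differ on $e$ can occur only at that breakpoint. Excluding it, for every $e$, secures an instance of (G1) or (G2).

For (G3), the vectors $\chi_j$ and $\chi_{j'}$ agree on the swept link. Let $e$ be any other link. The difference $\theta_j-\theta_{j'}$ is a signed sum of four functions of the above kind, so it has at most five linear pieces. Away from the breakpoints, its slope is the $e$-entry of $\chi_{j'}-\chi_j$. It suffices to exclude the breakpoints and the zeros of the nonconstant pieces. These are at most nine values of $\xi_e$.

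Each instance of a condition therefore fails with probability at most $9m2^{-3\Lambda}$. The number of instances is polynomial in $m,K,\Lambda$, and a union bound completes the proof. □

Assume from now on that $\xi$ is generic. On a sweep of $a$, take $\theta\in u\mathbb Z$ strictly between the two endpoint costs. Let $J$ be the loading at cost $\theta-u/2$ minus the loading at cost $\theta+u/2$. If $J\ne0$, call it a *jump*. By (G2) and (G3),

$$J=J_a\chi_j\quad\text{for every }j\text{ with }\theta_j=\theta,\qquad J_a=\sum_{j:\theta_j=\theta}b_j.\tag{4}$$

Thus a jump isolates one PAS, although a loading reports only total flows.

A sweep has at most $K$ jumps. The flow on $a$ is monotone along the sweep, so bisection lists the jumps one after another. By (G1), any class whose routes differ at the two endpoints takes part in a jump.

### 4.2 Rows of the matrix

We use three kinds of vectors, called *rows*.

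- The *subgradient row* is $g(t)/\mu$, where $g(t)$ is stored in Step 1.
- The *link row* of $a$ is $e_a/\rho_a$. Here $\rho_a$ is the largest power of two $\rho$ with $\rho\,[w_a(t_a+\rho)-w_a(t_a-\rho)]\le\mu$.
- A jump $J$ on a sweep of link $a$ at scale $\lambda$ gives the *PAS row* $J^\circ/D$. Here $D$ is the least power of two with $D\ge\mu+\lambda J_a$.

The bracket defining $\rho_a$ is at most $3$, and it is at least $1$ when $\rho>|t_a|$. Hence

$$\mu/4\le\rho_a\le|t_a|+\mu.\tag{5}$$

There are at most $4m^2K\Lambda$ rows. Define $Q=\eta^{-2}\sum_rrr^{\mathsf T}$, where the sum runs over all rows.

The next lemmas use the second differences

$$\Delta_a=\psi_a(t_a+h_a)+\psi_a(t_a-h_a)-2\psi_a(t_a)=\int_0^{|h_a|}[w_a(t_a+s)-w_a(t_a-s)]\,ds,$$

$$\Delta^j=2d_j(t)-d_j(t+h)-d_j(t-h).$$

They are nonnegative, and

$$F(t+h)+F(t-h)-2F(t)=\sum_a\Delta_a+\sum_jb_j\Delta^j.\tag{6}$$

**Lemma 3.** *If $h\in M$, then $|r\cdot h|\le12m$ for every row $r$.*

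**Proof.** The subgradient inequality gives $|g(t)\cdot h|\le\mu$. Also, both sides of (6) are at most $2\mu$.

If $|h_a|\ge2\rho_a$, the maximality of $\rho_a$ gives $\Delta_a\ge(|h_a|-2\rho_a)\mu/(2\rho_a)$. Hence $|h_a|\le6\rho_a$.

Consider a class $j$ that takes part in a jump of scale $\lambda$. Each of its two routes is shortest at a cost vector within $6m\lambda$ of $t^+$. Under $t^++\kappa_j$, each is therefore within $6m\lambda$ of the shortest cost. Use one route, joined with $A^-$, to bound $d_j(t+h)$ from above, and the other to bound $d_j(t-h)$. Doing so in both orders gives

$$|h\cdot\chi_j^\circ|\le\Delta^j+12m\lambda.$$

Multiply by $b_j$ and sum over the classes in the jump. This yields $|h\cdot J^\circ|\le2\mu+12m\lambda J_a\le12mD$. □

The converse is the main step. A class may have exponentially many routes, and the sweeps reveal only a few of them.

**Lemma 4.** *Suppose $|r\cdot h|\le\eta$ for every row. Let $P_0$ be the shortest route of class $j$ under $\tau+\kappa_j$. Let $P$ be any route of that class, with excess $E=(\tau+\kappa_j)\cdot(P-P_0)$. Then*

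$$|h^\circ\cdot(P-P_0)|\le E+\frac{\mu}{8Kb_j}.$$

**Proof.** Let $\lambda$ be the least scale exceeding $E$, so that $\lambda\le2E+\mu$.

If class $j$ changes its route on a sweep of this scale, then (4) and $J_a\ge b_j$ give $|h^\circ\cdot\chi_j|\le2\eta(\lambda+\mu/b_j)$. Every endpoint is reached from $\tau$ by at most $m+2\le2m$ sweeps. So the route $R$ of class $j$ at any endpoint of this scale satisfies

$$|h^\circ\cdot(R-P_0)|\le4m\eta(\lambda+\mu/b_j).\tag{7}$$

We now express $P$, on the long links, as a signed sum of such routes. Put $\ell=\tau^\lambda+\kappa_j$. Call a route *good* if its $\ell$-cost exceeds the least $\ell$-cost by less than $2m\lambda$. The route $P$ is good, because $E+m\lambda<2m\lambda$.

On a good route, the cost of each initial segment exceeds the corresponding $\ell$-distance by less than $2m\lambda$. A long link costs at least $4m\lambda$. Hence the long links of a good route appear in strictly increasing order of the $\ell$-distance from the origin to their tails. In particular, two long links appear in the same order on all good routes that contain both.

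Let $a_1,\dots,a_k$ be the long links of $P$, in order. Let $R_0$ be the shortest route under $\ell$. Let $R_i$ be the shortest route after $a_i$ is lowered by $2m\lambda$. Let $R_{i,i+1}$ be the shortest route after both $a_i$ and $a_{i+1}$ are so lowered. All these routes satisfy (7).

Each of them contains its lowered links, since otherwise $P$ would be cheaper after the lowering. Each is then no more expensive than $P$ under $\ell$, and so is good. Thus $a_i$ precedes $a_{i+1}$ on $R_{i,i+1}$.

Delete the lowered links from one of these routes. Each remaining segment is a shortest path under the lowered costs and contains no lowered link. It is therefore a shortest path under $\ell$, and it is the unique one by (G1).

Define $W=R_0$ if $k=0$, and $W=R_1$ if $k=1$. For $k\ge2$, define

$$W=\sum_{i=1}^{k-1}R_{i,i+1}-\sum_{i=2}^{k-1}R_i.$$

The segments from the origin to $a_2,\dots,a_{k-1}$ cancel, as do the segments from those links to the destination. What remains is the following. The links $a_1,\dots,a_k$ cut $P$ into $k+1$ segments, and $W$ is obtained from $P$ by replacing each segment with the $\ell$-shortest path between its ends.

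None of the replacements contains a long link. Indeed, a segment of $P$ has no long link, and its cost exceeds the $(\tau+\kappa_j)$-distance between its ends by at most $E<\lambda$. The $\ell$-cost of a path with a long link exceeds that distance by at least $\lambda$.

Hence $P-W$ vanishes on $X_\lambda$, and $\|P-W\|_1\le m+m(m+1)\le2m^2$. Outside $X_\lambda$, (5) gives $|h_a^\circ|\le5m\eta\lambda$. Therefore $|h^\circ\cdot(P-W)|\le10m^3\eta\lambda$.

The vector $W$ is a signed sum of at most $2m$ routes, and the signs add up to one. By (7), $|h^\circ\cdot(W-P_0)|\le8m^2\eta(\lambda+\mu/b_j)$. Altogether,

$$|h^\circ\cdot(P-P_0)|\le14m^3\eta\Big(\lambda+\frac\mu{b_j}\Big)\le28m^3\eta\Big(E+\frac\mu{b_j}\Big).$$

The claim follows because $28m^3\eta\le1/(8K)$. □

**Lemma 5.** *If $|r\cdot h|\le\eta$ for every row, then $h\in M$.*

**Proof.** Fix $j$, take $P_0$ as in Lemma 4, and put $U_0=P_0\cup A^-$. Consider any pair $P\subseteq U$ in the definition of $d_j$.

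The set $U$ arises from $P\cup A^-$ by adding links with $t_a\ge0$ and removing links with $t_a<0$. By (5), each such operation changes the $(t+h)$-cost by at least $|t_a|-|h_a|\ge-\eta\mu$. Therefore

$$\begin{aligned}(t+h)\cdot(U-U_0)+\kappa_j\cdot(P-P_0)&\ge(t^++\kappa_j+h^\circ)\cdot(P-P_0)-m\eta\mu\\&\ge-\frac{\mu}{16}-\frac{\mu}{8Kb_j}-m\eta\mu.\end{aligned}$$

The last step uses Lemma 4 and $\|\xi\|_1\le\mu/16$. Since $t\cdot U_0+\kappa_j\cdot P_0\ge d_j(t)$, we obtain

$$d_j(t+h)\ge d_j(t)+h\cdot U_0-\frac{\mu}{16}-\frac{\mu}{8Kb_j}-m\eta\mu.$$

Add the same inequality for $-h$, multiply by $b_j$, and sum over $j$. This gives $\sum_jb_j\Delta^j\le3\mu/8+2m\eta\mu$.

Next, $|h_a|\le\eta\rho_a$ gives $\Delta_a\le\eta\mu$. By (6) and the subgradient inequality,

$$F(t\pm h)-F(t)\le3\mu/8+3m\eta\mu+|g(t)\cdot h|\le\mu.\qquad\square$$

**Proof of Proposition 1.** The link rows make $Q$ positive definite. For generic $\xi$, Lemma 5 gives the first inclusion in (3). For $h\in M$, Lemma 3 gives $\|h\|\le12m\sqrt{4m^2K\Lambda}/\eta\le\Gamma$, which is the second.

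The entries of every row are integers of $O(L)$ bits divided by a common denominator of the form $B2^{O(L)}$. To obtain an entry of $Q$, list the rows one at a time and add their contributions. This requires only $t$, $g(t)$, $\xi$, a few link vectors and some counters. Shortest routes are unique at the costs used in the bisections, so every repetition produces the same rows. □

## 5. Cost scaling to refine the assignment

In this section we assume that (3) holds at every state visited. By (2) and (3), every vector $z$ satisfies

$$\|z\|\le\frac{2\Gamma}{\mu}\|z\|_1,\qquad\|z\|_*\ge\frac{\mu}{2m\Gamma}\|z\|_1.\tag{8}$$

In Step 2 we have $\|h_0\|=H$. The choice of $\delta$, together with (8), gives $\|h-h_0\|\le1/(4H)$.

**Lemma 6.** *After each execution of Step 1, the algorithm makes a move or ends the phase within $O(H^4L)$ probes. If it ends the phase, the average $\bar x$ of the loadings satisfies*

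$$Z(\bar x)+F(t)\le9H^2\mu.\tag{9}$$

**Proof.** The unit ball of $\|\cdot\|$ lies in $M(t,\mu)$, so $\|g(t)\|_*\le\mu$. Thus $\|y\|_*\le1$ initially, and

$$F(t)-F(t+h)\le\mu\|h\|.\tag{10}$$

Consider an execution of Step 4, in which $g\cdot h>\mu$. For $\|h'\|\le1$, the subgradient inequality at $t+h$ gives

$$g\cdot h'\le g\cdot h+F(t+h')-F(t+h)\le g\cdot h+\mu+\mu\|h\|.$$

Hence $z=g/(g\cdot h)$ satisfies $\|z\|_*\le2+\|h\|\le2H$. Since $z\cdot h=1$, we get $z\cdot h_0\ge1/2$. Equivalently, $z^{\mathsf T}Q^{-1}y\le-\|y\|_*/(2H)$.

Put $\beta=\alpha(g\cdot h)$. The upper bound on $\beta$ in Step 4 gives

$$\|y+\beta z\|_*^2\le\|y\|_*^2-\frac{\beta\|y\|_*}{H}+4H^2\beta^2\le\Big(\|y\|_*-\frac{\beta}{4H}\Big)^2.$$

It follows that the values of $\beta$ add up to at most $4H$. By the lower bound on $\beta$, each step multiplies $\|y\|_*$ by at most $1-1/(128H^4)$. By (8), the test in Step 2 succeeds once $\|y\|_*$ falls below a threshold of size $2^{-O(L)}$. This proves the bound on probes.

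Now suppose that the test succeeds. For a probe with associated vectors $w$ and $x$, equations (1) and (10) give

$$\sum_aZ_a(w_a)+\kappa(x)=(t+h)\cdot g-F(t+h)\le t\cdot g-F(t)+2H(g\cdot h).$$

The loading from Step 1 satisfies the same inequality with $h=0$.

Average these inequalities with the weights of the loadings, and denote averages by bars. The total weight is at least $1/\mu$, so $\|\bar g\|_1\le\mu\|y\|_1$. Convexity and the bound on the sum of the $\beta$ give

$$\sum_aZ_a(\bar w_a)+\kappa(\bar x)\le t\cdot\bar g-F(t)+8H^2\mu.$$

Finally, $v(\bar x)\le\bar w-\bar g$, and each $Z_a$ is nondecreasing and 1-Lipschitz. Therefore

$$Z(\bar x)+F(t)\le8H^2\mu+(1+\|t\|_\infty)\mu\|y\|_1\le9H^2\mu.\qquad\square$$

A move need not decrease $F$. Its progress is measured by

$$\Psi(t)=\ln\operatorname{vol}M(t,\mu)-\frac{m}{\mu}F(t).$$

This potential depends only on the current state. That is why the algorithm can discard both the matrix and the average after a move.

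**Lemma 7.** *Each move increases $\Psi$ by at least $1$, and increases $F$ by at most $\sigma\mu$.*

**Proof.** Write $M=M(t,\mu)$ and $t_1=t+\sigma h$. The test in Step 3 gives $F(t+h)\le F(t)+g\cdot h\le F(t)+\mu$. By convexity, $F(t_1)\le F(t)+\sigma\mu$. Put $\mu_1=F(t)+\mu-F(t_1)>0$.

For $h'\in M$ and $-1\le s\le1$,

$$t_1\pm\big((1-2\sigma)h'+\sigma sh\big)=(1-2\sigma)(t\pm h')+2\sigma\Big(t+\frac{1\pm s}{2}h\Big).$$

The right side is a convex combination of points at which $F\le F(t)+\mu$. Hence

$$M(t_1,\mu_1)\supseteq(1-2\sigma)M+\sigma[-h,h].$$

Since $\|h\|\ge64m\Gamma$, the chord of $M$ through zero in direction $h$ lies in $[-h,h]/(64m)$. By symmetry and convexity, no parallel chord is longer. As $\sigma>1/(8m)$, adding $\sigma[-h,h]$ multiplies the length of every such chord of $(1-2\sigma)M$ by at least $9$. Integrating over the chords gives

$$\operatorname{vol}M(t_1,\mu_1)\ge9(1-2\sigma)^m\operatorname{vol}M\ge\tfrac92\operatorname{vol}M.$$

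If $\mu_1\le\mu$, then $M(t_1,\mu)\supseteq M(t_1,\mu_1)$. In this case $\Psi$ increases by at least $\ln(9/2)-m\sigma>1$.

If $\mu_1>\mu$, convexity gives $M(t_1,\mu)\supseteq(\mu/\mu_1)M(t_1,\mu_1)$. The resulting loss in log volume is at most $m\ln(\mu_1/\mu)\le m(\mu_1-\mu)/\mu$. The last quantity is exactly the gain in the second term of $\Psi$. So $\Psi$ increases by at least $\ln(9/2)>1$. □

**Lemma 8.** *Each phase has $O(mH^2)$ moves, and every pair $(t,\mu)$ visited is a state.*

**Proof.** We argue by induction over the execution. A phase begins with $F(t)+Z^*\le18H^2\mu$. This follows from Lemma 1 for the first phase, and from (9) for the later ones.

After $i$ moves in the phase, $0\le F(t)+Z^*\le18H^2+i$. Lemma 7 and the two inclusions in (2) give

$$i\le18mH^2+m\ln\frac{2(20H^2+i)}{\mu}.$$

Here $1/\mu\le36H^2/\varepsilon$ and $\ln(1/\varepsilon)\le L\le H$. Hence $i=O(mH^2)$, with an absolute implied constant.

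Lemma 1 then gives $\|t\|_\infty/\mu_{\min}=O(mH^4/\varepsilon)$, which is at most $2^\Lambda$ for large $c_0$. Moves keep $t$ in $\delta\mathbb Z^A$. So the next pair is again a state. □

## 6. Implementation

### 6.1 Solving with a matrix that is not stored

The algorithm needs $Q^{-1}y$ but has no room for $Q$. Liu et al. (2025) study efficient methods for linear systems in linear space. The following classical argument is enough here.

**Lemma 9.** *In Step 2, the vector $Q^{-1}y$ can be computed to any prescribed $O(L)$ binary places in polynomial time, using $O(m)$ words.*

**Proof.** Clear the common denominators of $Q$ and $y$. By Cramer's rule, each entry of the solution is a ratio of two determinants. The entries of the two matrices are words that can be recomputed on demand. By Hadamard's inequality, each determinant has $O(mL)$ bits.

Let $T$ be one of these matrices, and let $p>m$ be a prime. Repeated matrix-vector products, starting from each unit vector in turn, give the traces of $T,T^2,\dots,T^m$ modulo $p$. They require $O(m)$ stored residues. Newton's identities then give $\det T$ modulo $p$.

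Take successive primes greater than $m$, and combine the residues one at a time by the Chinese remainder theorem. Stop when the product of the primes exceeds twice the Hadamard bound. This uses $O(mL)$ primes of $O(L)$ bits each, and a constant number of integers of $O(mL)$ bits.

Divide the two determinants, keep the required places, and reuse the space for the next entry. By (2), (3) and Lemma 8, the eigenvalues of $Q$ lie between $2^{-O(L)}$ and $2^{O(L)}$. Since $\|y\|_*\le1$, each retained entry is a word. □

**Proof of Theorem 1.** There are $O(L)$ phases. As long as the random draws are generic, Lemma 8 bounds their number by $O(mH^2L)\le2^\Lambda$. Each draw is independent of the past. By Lemma 2, all are generic with probability at least $1-2^{-\Lambda}$. In that event the algorithm makes $O(mH^6L^2)$ probes.

At every probe, (8) and the failed test in Step 2 give $2^{-O(L)}\le\|y\|_*\le1$. Lemma 9 therefore yields $h_0$ and $\|y\|_*$ accurately enough to choose $h$ and $\alpha$.

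The entries of $h$ are words, and $\alpha$ is a power of two between $2^{-O(L)}$ and $2^{O(L)}$. Hence $y$, the weighted sum of the loadings, and their total weight can all be kept exactly in $O(m)$ words. Proposition 1 and Lemma 9 bound the remaining time and space. We abort the algorithm if it exceeds these bounds, which can happen only after a draw that is not generic.

The output is $v(\bar x)$, where $\bar x$ is a convex combination of loadings and hence feasible. By Lemma 1 and (9),

$$Z(\bar x)-Z^*\le Z(\bar x)+F(t)\le9H^2\mu_{\min}\le\varepsilon/2.$$

This is the accuracy required in Section 2.1. □

### 6.2 Recovering the bushes

We return to the original units and cost functions. Classes with the same origin and the same charges are grouped into one *origin*.

For node potentials $\gamma$, the reduced cost of link $a=(i,i')$ for an origin with charges $\kappa$ is $c_a(v_a)+\kappa_a+\gamma_i-\gamma_{i'}$. Call the flow of that origin *$\varepsilon$-optimal* if, for some $\gamma$, the reduced costs are at least $-\varepsilon$ on all links and at most $\varepsilon$ on the links it uses. This is the condition of Zheng and Peeta (2014), with the lower bound imposed on the whole network.

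**Corollary 1.** *Suppose the network and the classes are given in read-only memory, the charges are at most $C$, and each $c_a$ is $C$-Lipschitz. With probability at least $1-2^{-L}$, one can write out, origin by origin, a feasible assignment that is $\varepsilon$-optimal at every origin. This takes polynomial time and $O(m)$ words of working memory. If $c_a(0)>\varepsilon$ for every link, the flow of each origin is acyclic.*

**Proof.** A loading can now be performed one class at a time in $O(m)$ words, with a fixed rule for ties. Put $s=\varepsilon^2/(10mB^2C^2)$, and apply Theorem 1 with accuracy $s^2$. Let $\bar x$ be the resulting assignment. Store a vector $t'\ge0$ of words within $s$ of $c(v(\bar x))$ on every link.

Let $x'$ be any feasible flow. Let $E'$ be the total cost of $\bar x$ minus that of $x'$, both measured at the fixed costs $c(v(\bar x))$ plus charges. The Lipschitz condition gives

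$$-s^2\le Z\big(\bar x+s(x'-\bar x)\big)-Z(\bar x)\le-sE'+\tfrac12s^2mCB^2.$$

So $E'\le smCB^2$. Measured at $t'$ plus charges, the total excess of $\bar x$ over shortest routes is therefore at most $2smCB^2$.

Move all flow on routes whose excess exceeds $\varepsilon/2$ onto shortest routes. At most $4smCB^2/\varepsilon$ units move. Each resulting link cost differs from $t'_a$ by at most $s+4smC^2B^2/\varepsilon\le\varepsilon/2$.

For each origin, let $\gamma$ be the shortest distances under $t'$ plus its charges, with a common large value at unreachable nodes. At these costs, the reduced costs are nonnegative, and they are at most $\varepsilon/2$ on used links. Passing to the resulting link costs proves $\varepsilon$-optimality.

To produce the flow of one origin, replay the computation from the last execution of Step 1, using the stored $(t,\mu,\xi)$. Accumulate only the routes of that origin, replacing those whose excess is too large. Write out the result and reuse the space.

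Finally, the cost of a directed cycle equals the sum of its reduced costs. If the origin used all links of such a cycle, its mean cost would be at most $\varepsilon$. This is impossible when every $c_a(0)$ exceeds $\varepsilon$. □

## 7. Concluding comments

For fixed demands and separable nondecreasing costs, high precision in polynomial time does not require stored bushes, stored routes or a stored rescaling matrix. All-or-nothing loadings and $O(m)$ words suffice. The property of networks responsible for this is Lemma 4. On the links that are long at a given scale, every nearly shortest route is a short signed sum of routes that are exposed by lowering the composite cost of at most two links. The cycles selected by cost scaling therefore carry enough information to rescale the whole problem.

The degree of the polynomial is large. We have not tried to reduce it, and we report no numerical experiments. It remains open how few loadings a link-based algorithm needs, and whether the dependence on the number of classes can be made logarithmic.
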